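# MIXED-INTEGER CUTTING-PLANE METHODS WITH BOUNDED CONSTRAINT SETS AND NEARLY OPTIMAL ORACLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cutting-plane method is given for convex programs in $p$ integer and $d$ continuous variables, presented by a separation and supergradient oracle. Let $n=p+d$. Suppose the constraint set lies in $(-R,R)^n$, with $R\ge 8$, and one of its integer fibers contains a ball of radius $\rho\le1$. The method finds a feasible mixed-integer point in

$$O\Big(2^p\big(d\log(R/\rho)+\log R+p\log\min\{R,2p\}\big)\Big)$$

oracle calls. A corresponding bound holds for concave maximization when the ball lies in an optimal fiber. The feasibility bound is optimal among deterministic methods, up to an absolute constant, whenever $d\ge p$ or $d\log(R/\rho)+\log R\ge p\log 2p$. In particular, the pure integer problem has oracle complexity $\Theta(2^p\log R)$ once $R\ge(2p)^p$. The method drops constraints and holds $O(2^pn\log 2n)$ of them, whatever the accuracy. Only oracle calls and stored cuts are counted; no running time is claimed for the subproblems.

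---

Let $n=p+d\ge1$ and $T=\mathbb Z^p\times\mathbb R^d$. The problem is to maximize a concave function $f:\mathbb R^n\to\mathbb R$ over $S\cap T$. Here $S$ is a closed convex set contained in the known box $X=(-R,R)^n$, and $R\ge2$.

The data are available through an oracle, which reports whether a given point $x$ is in $S$. If not, it returns a vector $a$ with $a\cdot(x'-x)>0$ for all $x'\in S$. If so, it returns $f(x)$ and a supergradient $a$ of $f$ at $x$. In either case the *cut at* $x$ is the open half-space $\{x':a\cdot(x'-x)>0\}$. A zero supergradient at a point of $S\cap T$ proves optimality and ends the computation.

Topkis [15] formulated cutting-plane methods that drop constraints for a general closed set $T$. His convergence theorem for dropping inactive constraints requires $T$ to be convex, because its proof tests a uniformly concave function at the midpoint of two iterates. For the present $T$ that midpoint is usually unavailable. But among any $2^p+1$ iterates there are two whose integer parts have the same parity, and their midpoint is in $T$. I apply this observation to a suitable measure of the size of ellipsoids inscribed in the current polytope.

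A *$\rho$-disc* is a set $\{z\}\times\{y:|y-y_0|\le\rho\}$ with $z\in\mathbb Z^p$ and $y_0\in\mathbb R^d$. When $d=0$ it is a lattice point. For $0<\rho\le1$ put

$$N(\rho)=2^p\big(d\log(R/\rho)+\log R+p\log\min\{R,2p\}\big).$$

Logarithms are natural, and terms with a factor $p$ vanish when $p=0$.

**Theorem 1:**

There are an absolute constant $K$ and a deterministic method with the following properties. The method calls the oracle only at points of $T$, does not need to know $\rho$, and never holds more than $K2^pn\log2n$ cuts.

(a) If $S$ contains a $\rho$-disc, the method finds a point of $S\cap T$ within $KN(\rho)$ calls.

(b) Suppose $\bar x$ is optimal, $S$ contains a $\rho$-disc with the same integer part as $\bar x$, and $f\ge f(\bar x)-\Delta$ on that disc. Then for each $\theta\in(0,1]$, within $KN(\theta\rho)$ calls the method finds $x\in S\cap T$ with $f(x)\ge f(\bar x)-\theta\Delta$.

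Conversely, if $R\ge8$, every deterministic method needs at least $K^{-1}2^p(d\log(R/\rho)+\log R)$ calls in the worst case for the task in (a).

The upper bounds and the storage bound are the new assertions. The lower bound is known [3,5], and its proof is included for completeness. The best earlier upper bound for (a) that I know is $O(2^p(d+1)(p+d)\log(R/\rho))$, obtained with centerpoints and nested constraint sets [3,5]. Theorem 1 makes the dependence on $d$ linear instead of quadratic. For $d=0$ and large $R$ it removes a factor $p$.

Section 1 gives the algorithm, and Section 2 proves Theorem 1. Three facts about ellipsoids and lattices, which do not depend on the algorithm, are deferred to Section 3.

## 1. THE ALGORITHM AND CONDITIONS FOR PROGRESS

An *ellipsoid* $E$ is open, bounded, $n$-dimensional and centered at the origin. It is the unit ball of a Euclidean norm $\|\cdot\|_E$, and its support function is $h_E$.

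A *flat* is a rational linear subspace $U$ containing $U_0=\{0\}\times\mathbb R^d$. Its *rank* is $r(U)=\dim U-d$. Let $\det$ denote the covolume of a lattice in its span, and $\det_E$ the covolume measured in $\|\cdot\|_E$. Let $v(E\cap U)$ be the product of the semiaxes of $E\cap U$. Define

$$\delta_E(U)=-\log\det\nolimits_E(U\cap\mathbb Z^n)=\log\frac{v(E\cap U)}{\det(U\cap\mathbb Z^n)},\tag{1}$$

with $\delta_E(\{0\})=0$.

Let $\varphi(b)=\log(1+e^{b/2})$. Its second derivative is positive and even, decays exponentially, and has integral $1/2$. The *size* of $E$ is

$$\sigma(E)=\int_{-\infty}^{\infty}m_E(b)\,\varphi''(b)\,db,\qquad\text{where}\quad m_E(b)=\max_U\{\delta_E(U)+b\,r(U)\}.\tag{2}$$

Lemma 9 shows that this is finite and explains its meaning. It is $\frac12\log v(E\cap U_0)$ plus $p$ terms $\log(1+\sqrt{l})$, where $l$ is the effective length of $E$, in lattice steps, in one integer direction. Thus the size stays bounded below as $E$ becomes thin in the integer directions. This matters because a $\rho$-disc has no thickness in those directions.

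By (1) and (2), size is monotone under inclusion, and

$$\sigma(\theta E)\ge\sigma(E)+\tfrac n2\log\theta\qquad(0<\theta\le1).\tag{3}$$

For an open convex set $P\subseteq X$ put

$$\Phi(P)=\sup\{\sigma(E):x\in T,\ x+E\subseteq P\}.$$

This is finite if $P$ meets $T$, by Lemma 11. For a finite set $\mathcal C$ of cuts, let $P(\mathcal C)$ be their intersection with $X$. Fix

$$c=10^{-4},\qquad\Gamma=4n^2/c,\qquad L=\tfrac n2\log(6n^2),\qquad M=\lceil2L/c\rceil .$$

The algorithm starts with $\mathcal C=\emptyset$ and repeats the following *round*.

1. Set $\tau=\Phi(P(\mathcal C))$.
2. As long as there are $x\in T$ and an ellipsoid $E$ with $x+E\subseteq P(\mathcal C)$ and $\sigma(E)>\tau-c$, choose such a pair, call the oracle at $x$, and add the cut to $\mathcal C$.
3. Stop if $P(\mathcal C)\cap T=\emptyset$. Otherwise, if the number of completed rounds is a multiple of $M$, replace $\mathcal C$ by the subset supplied by Lemma 5.

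All choices are made by any fixed rule, and the best feasible point seen is recorded. When step 2 ends, $\Phi(P(\mathcal C))\le\tau-c$. The next three lemmas bound the length of that step.

**Lemma 2:**

Let $w\in T$ and $w\notin E$. Define the ellipsoid $E'$ by $h_{E'}(a)^2=h_E(a)^2+(a\cdot w)^2/100$. Then $\sigma(E')\ge\sigma(E)+4c$.

**Proof:**

The points of $E'$ are $s\xi+tw/10$ with $\|\xi\|_E\le1$ and $s^2+t^2<1$. Fix a flat $U$. Restricting $\xi$ to $U$ gives an ellipsoid $E_U$ of the subspace $U'=U+\mathbb Rw$, and $E_U\subseteq E'\cap U'$.

If $w\in U$, then $v(E_U)=v(E\cap U)(1+\|w\|_E^2/100)^{1/2}$. Hence

$$\delta_{E'}(U)\ge\delta_E(U)+\tfrac12\log1.01 .$$

If $w=(z,y)\notin U$, then $U'$ is a flat of rank $r(U)+1$, and $v(E_U)=v(E\cap U)\operatorname{dist}(w,U)/10$. The integer point $(z,0)\in U'$ is at the same distance from $U$ as $w$, so

$$\det(U'\cap\mathbb Z^n)\le\det(U\cap\mathbb Z^n)\operatorname{dist}(w,U).$$

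Hence $\delta_{E'}(U')\ge\delta_E(U)-\log10$.

The two cases give $m_{E'}(b)\ge m_E(b)+\frac12\log1.01$ for $b\ge\log11$. For all other $b$ we have $m_{E'}(b)\ge m_E(b)$. Therefore

$$\sigma(E')-\sigma(E)\ge\frac{\log1.01}{2}\cdot\frac1{2(1+\sqrt{11})}>4c.\qquad||$$

The following property takes the place of uniform concavity.

**Lemma 3:**

Let $P$ be open and convex, let $x_1,x_2\in T$, and let $x_i+E_i\subseteq P$ for $i=1,2$. If $x_1\notin x_2+E_2$, there is an ellipsoid $E_0\supseteq\frac14(E_1\cup E_2)$ such that

$$\tfrac12(x_1+x_2)+E_0\subseteq P\qquad\text{and}\qquad\sigma(E_0)\ge\tfrac12\sigma(E_1)+\tfrac12\sigma(E_2)+2c .$$

**Proof:**

Put $w=x_2-x_1$, and enlarge $E_2$ to $E_2'$ as in Lemma 2. Let $E_0$ be the ellipsoid that Theorem 10 associates with $E_1$ and $E_2'$. Only the inclusion in $P$ remains to be shown.

Fix a vector $a$, and write

$$\alpha=h_{E_1}(a),\quad\beta=h_{E_2}(a),\quad t=\tfrac12a\cdot w,\quad e=\tfrac12(\alpha-\beta),\quad s=t-e .$$

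The support function of $P-\frac12(x_1+x_2)$ at $a$ is at least

$$\max\{\alpha-t,\ \beta+t\}=\tfrac12(\alpha+\beta)+|s|.\tag{4}$$

Let $\beta'=h_{E_2'}(a)=(\beta^2+t^2/25)^{1/2}$. Then $\beta'-\beta\le|t|/5$ and $\beta(\beta'-\beta)\le t^2/50$. Since $\alpha=\beta+2e$,

$$\alpha(\beta'-\beta)\le t^2/50+2|e||t|/5 .$$

Using (12), and then $|t|\le|e|+|s|$,

$$\begin{aligned}
h_{E_0}(a)^2&\le\tfrac18(\alpha^2+\beta'^2)+\tfrac34\alpha\beta'\\
&\le\tfrac14(\alpha+\beta)^2-\tfrac12e^2+0.02\,t^2+0.3\,|e||t|\\
&\le\tfrac14(\alpha+\beta)^2-0.18\,e^2+0.34\,|e||s|+0.02\,s^2\\
&\le\tfrac14(\alpha+\beta)^2+s^2 .
\end{aligned}$$

This is at most the square of (4). So the open set $\frac12(x_1+x_2)+E_0$ lies in the closure of $P$, and hence in $P$. ||

The *parity* of $(z,y)\in T$ is the class of $z$ in $\mathbb Z^p/2\mathbb Z^p$. Lemma 11 assigns to each ellipsoid an integer $k(E)\in\{0,\dots,p\}$, its number of long integer directions. Along these directions the parity of the center can be changed at little cost, which shortens a round.

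**Lemma 4:**

If every ellipsoid chosen in a round has $k(E)\ge k$, the round makes at most $2^{p-k}$ oracle calls. In particular, no round makes more than $2^p$.

**Proof:**

Let $P$ be the polytope at the start of the round and let $\tau=\Phi(P)$. Let $(x_1,E_1),(x_2,E_2),\dots$ be the chosen pairs.

By Lemma 11(a), the parities of the points $x_i+u$, with $u\in T$ and $\|u\|_{E_i}\le c/(4n)$, include at least $2^k$ classes. Suppose there are more than $2^{p-k}$ pairs. Then for some $i<j$ there are such vectors $u_i,u_j$ for which $x_i+u_i$ and $x_j+u_j$ have the same parity. Thus

$$x=\tfrac12(x_i+x_j)+\tfrac12(u_i+u_j)\in T.$$

No cut is dropped during step 2, so $x_i\notin x_j+E_j$. Lemma 3 gives an ellipsoid $E_0$ with $\frac12(x_i+x_j)+E_0\subseteq P$ and $\sigma(E_0)>\tau+c$. Since $E_0\supseteq\frac14(E_i\cup E_j)$, we have $\|\frac12(u_i+u_j)\|_{E_0}\le c/n$. Hence $x+(1-c/n)E_0\subseteq P$. By (3),

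$$\sigma((1-c/n)E_0)\ge\sigma(E_0)-c>\tau,$$

which contradicts the definition of $\tau$. ||

Dropping constraints uses Helly's theorem and two further published results.

*Doignon's theorem* [7]. If finitely many convex subsets of $\mathbb R^p$ have no common lattice point, then some $2^p$ or fewer of them have none.

*Sparse approximation* [1, Theorem 1]. If a full-dimensional polytope $Q\subset\mathbb R^n$ satisfies $Q\subseteq-\lambda Q$ with $\lambda>0$, then some $2n$ or fewer of its vertices have a convex hull $Q'$ with $Q\subseteq-(\lambda+2)nQ'$.

A full-dimensional polytope $B$ with centroid $o$ satisfies $B-o\subseteq-n(B-o)$. Applying the second result to the polar of $B-o$ gives at most $2n$ facet inequalities of $B$ whose solution set $B'$ satisfies

$$B'-o\subseteq-3n^2(B-o).\tag{5}$$

**Lemma 5:**

If $P(\mathcal C)$ meets $T$, there is $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\le2^{p+1}n$ and $\Phi(P(\mathcal C'))\le\Phi(P(\mathcal C))+L$.

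**Proof:**

Put $P=P(\mathcal C)$ and $\tau=\Phi(P)$. Let $Y$ be the set of all $x\in\mathbb R^n$ such that $x+E\subseteq P$ for some $E$ with $\sigma(E)>\tau$. Then $Y$ misses $T$. It is open by (3). It is closed under midpoints by Theorem 10, because (12) implies $h_{E_0}\le\frac12(h_{E_1}+h_{E_2})$. Hence it is convex.

I claim that $T\cap X$ is covered by at most $2^p$ sets $F$ that miss $Y$, each a closed half-space or $\mathbb R^n$. If $Y=\emptyset$, take $\mathbb R^n$. Otherwise the projection of $Y$ on $\mathbb R^p$ is open and convex and contains no lattice point. Each lattice point of $(-R,R)^p$ therefore lies in a closed half-space missing that projection. Apply Doignon's theorem to the complements of these half-spaces together with $(-R,R)^p$. Taking the product of each selected half-space with $\mathbb R^d$ proves the claim.

For each $F$, retain at most $2n$ cuts as follows. If $P\cap F=\emptyset$, Helly's theorem gives at most $n+1\le2n$ cuts whose intersection misses $X\cap F$. Otherwise the closure $B$ of $P\cap F$ is a full-dimensional polytope. Retain the cuts that occur among the facet inequalities selected in (5). Let $\mathcal C'$ consist of all the retained cuts.

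Suppose $x\in T$ and $x+E\subseteq P(\mathcal C')$. Choose $F$ containing $x$. The second case must hold for this $F$, and $P(\mathcal C')\cap F\subseteq B'$. Since $x\in F$, the set $(x+E)\cap F$ contains a translate of $E/2$. By (5) and the symmetry of $E$, the polytope $B$ contains a translate of $E/(6n^2)$.

This translate is open, so it lies in $P\cap F$. Its center is in $F$, and therefore not in $Y$. Thus $\sigma(E/(6n^2))\le\tau$, and (3) gives $\sigma(E)\le\tau+L$. ||

By Lemmas 4 and 5, the algorithm never holds more than $2^p(M+2n)=O(2^pn\log2n)$ cuts.

## 2. CONVERGENCE RATES

All constants implied by $O(\cdot)$ are absolute.

**Theorem 6:**

Let $0<\rho\le1$. If a $\rho$-disc contained in $X$ lies in each of the first $k$ cuts generated by the algorithm, then $k=O(N(\rho))$.

**Proof:**

Consider only the rounds that produce at least one of these cuts, and let $\tau_t$ be the value of $\tau$ in round $t$.

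At the start of such a round the disc is a compact subset of the open set $P(\mathcal C)$. So $P(\mathcal C)$ contains a translated ellipsoid, centered at the center of the disc, whose section parallel to $U_0$ is a ball of radius $\rho$. By (10) and Lemma 11(b),

$$\tfrac d2\log\rho\le\tau_t\le\tfrac n2\log R+p\log2 .\tag{6}$$

Step 2 lowers $\Phi$ by at least $c$ in every round. Step 3 raises it by at most $L\le Mc/2$, once every $M$ rounds. Hence

$$\tau_t\le\tau_1-\tfrac c2(t-1),\qquad\tau_{t'}\le\tau_t-\tfrac c2(t'-t)+L\quad(t<t').\tag{7}$$

The first inequality, (6), and Lemma 4 give

$$k=O\big(2^p(d\log(R/\rho)+p\log R)\big).\tag{8}$$

A second estimate uses the shorter rounds. By the second inequality in (7), an interval of length $\lambda$ contains $\tau_t$ for at most $1+2(\lambda+L)/c$ indices $t$. For $j\ge1$ put

$$s_j=c+\tfrac12(d+j)\log R+\tfrac p2\log4\Gamma .$$

If $\tau_t\ge s_j$, every ellipsoid chosen in round $t$ has size greater than $s_j-c$. It therefore has $k(E)\ge j$ by Lemma 11(b), and the round makes at most $2^{p-j}$ calls. The intervals $[s_j,s_{j+1})$ have length $\frac12\log R$. So the rounds with $\tau_t\ge s_1$ make at most

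$$\sum_{j\ge1}2^{p-j}\Big(1+\frac{\log R+2L}{c}\Big)=O\big(2^p(\log R+n\log2n)\big)$$

calls in total.

The remaining rounds make at most $2^p$ calls each. Their values $\tau_t$ lie in $[\frac d2\log\rho,s_1)$, an interval of length $O(d\log(R/\rho)+\log R+p\log2n)$. Consequently

$$k=O\big(2^p(d\log(R/\rho)+\log R+n\log2n)\big).\tag{9}$$

To combine the estimates, note that $p\log2n\le p\log2p+d$ and $d=O(d\log(R/\rho))$. If $R\le2n$, then $p\log R\le p\log\min\{R,2p\}+d$, and (8) gives the result. If $R>2n$, then $n\log2n\le d\log R+p\log2p+d$, and (9) gives it. ||

**Corollary 7:**

Parts (a) and (b) of Theorem 1 hold.

**Proof:**

Until a feasible point is found, every cut contains $S$. So the algorithm does not stop, and Theorem 6 gives (a).

For (b), let $D$ be the given disc and put $D_\theta=\bar x+\theta(D-\bar x)$. This is a $\theta\rho$-disc in $S$, and concavity gives $f\ge f(\bar x)-\theta\Delta$ on it. A cut at an infeasible point contains $D_\theta$. So does a cut at a feasible point $x$ with $f(x)<f(\bar x)-\theta\Delta$, because

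$$a\cdot(x'-x)\ge f(x')-f(x)>0\qquad(x'\in D_\theta).$$

Theorem 6 therefore applies until a point of the required value is found. ||

For $d\ge1$ this is a geometric rate. Under the hypotheses of (b), after $k\ge KN(\rho)$ calls the error of the best feasible point is at most

$$\Delta\exp\Big(-\frac{k-KN(\rho)}{K2^pd}\Big).$$

The next theorem completes the proof of Theorem 1. It follows the adversary construction of [3,5]. Queries outside $T$ and unlimited storage are allowed, and the final answer counts as a query.

**Theorem 8:**

Let $R\ge8$ and $0<\rho\le1$. Suppose a deterministic method finds a point of $S\cap T$ whenever $S$ contains a $\rho$-disc. Then in the worst case it makes at least $2^pd\lfloor\log_3(R/2\rho)\rfloor$ calls. If $p\ge1$, it also needs at least $2^{p-1}\lfloor\log_3R\rfloor$ calls in the worst case.

**Proof:**

Take $f\equiv0$. For the first bound, assume $d\ge1$ and put

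$$q=p,\qquad Z=[-R/2,R/2]^d,\qquad J=d\lfloor\log_3(R/2\rho)\rfloor.$$

For the second, put

$$q=p-1,\qquad Z=[-R/2,R/2]\times[-1,1]^d,\qquad J=\lfloor\log_3R\rfloor.$$

For each $u\in\{0,1\}^q$ the adversary keeps a box $Z_u$, initially $Z$. It answers a query $(u,y)\in\mathbb R^q\times\mathbb R^{n-q}$ by the first of these rules that applies.

1. If the query is outside $[0,1]^q\times Z$ or outside an earlier cut, return the normal of a violated inequality.
2. If $u\notin\{0,1\}^q$, declare the query to be in $S$. It is not in $T$.
3. Choose a coordinate $i$ of $Z_u$: a longest side for the first bound, and the first coordinate for the second. Replace that side by an outer third which does not contain $y_i$. Return the cut
$$\pm(y_i'-y_i)+A\,g_u(u')>0,$$
with the sign that retains the new box. Here $g_u$ is the affine function that equals the $\ell_1$ distance to $u$ on $[0,1]^q$. Choose $A$ so large that the cut contains $\{u'\}\times Z$ for all vertices $u'\ne u$, and all points previously declared to be in $S$.

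After fewer than $2^qJ$ calls, some $Z_u$ has been reduced fewer than $J$ times. For that $u$, the set $\{u\}\times Z_u$ contains a $\rho$-disc. Let $S$ be its convex hull with the points accepted by rule 2. All the answers are valid for $S$, and no query was in $S\cap T$. ||

## 3. SOME ANALYTIC RESULTS ON ELLIPSOIDS AND LATTICES

The chain of flats in the next lemma is a version of the canonical filtration of Stuhler [13] and Grayson [9]. Orthogonality is taken in $\|\cdot\|_E$, and $\Pi_U$ is the orthogonal projection on $U$.

**Lemma 9:**

For each ellipsoid $E$ there are numbers $\mu_1\ge\dots\ge\mu_p$, its *slopes*, such that

$$\sigma(E)=\tfrac12\delta_E(U_0)+\sum_{i=1}^p\varphi(\mu_i).\tag{10}$$

There is also a self-adjoint operator $H$ with $\delta_E(U)\le\operatorname{tr}(\Pi_UH)$ for every flat $U$. It has eigenvalues $\mu_1,\dots,\mu_p$ on $U_0^\perp$, and it acts on $U_0$ as the scalar $\delta_E(U_0)/d$ when $d\ge1$.

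**Proof:**

Write $\delta=\delta_E$. Sublattices $\Lambda,\Lambda'$ of $\mathbb Z^n$ satisfy

$$\frac{\det_E(\Lambda+\Lambda')}{\det_E\Lambda'}\le\frac{\det_E\Lambda}{\det_E(\Lambda\cap\Lambda')}.$$

Indeed, the right side is the covolume of $\Lambda$ projected orthogonally to $\Lambda\cap\Lambda'$. The left side is its covolume after the further projection orthogonally to $\Lambda'$, which preserves rank and cannot increase volume. Passing to all the integer points in the span of $\Lambda+\Lambda'$ cannot increase its covolume. Hence, for any flats,

$$\delta(U)+\delta(U')\le\delta(U+U')+\delta(U\cap U').$$

Starting from $U_0$, choose flats $U_s\supsetneq U_{s-1}$ that maximize

$$\lambda_s=\frac{\delta(U_s)-\delta(U_{s-1})}{\dim U_s-\dim U_{s-1}},$$

until $U_q=\mathbb R^n$. The maxima exist because only finitely many flats have covolume below a given bound. Maximality gives $\lambda_1\ge\dots\ge\lambda_q$. The slopes are these numbers, with $\lambda_s$ repeated $\dim U_s-\dim U_{s-1}$ times.

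Given a flat $U$, put $k_s=\dim(U\cap U_s)$. Then

$$\delta(U\cap U_s)-\delta(U\cap U_{s-1})\le\delta\big((U\cap U_s)+U_{s-1}\big)-\delta(U_{s-1})\le\lambda_s(k_s-k_{s-1}).$$

Summing gives

$$\delta(U)\le\delta(U_0)+\sum_s\lambda_s(k_s-k_{s-1}),\qquad 0\le k_s-k_{s-1}\le\dim U_s-\dim U_{s-1}.\tag{11}$$

The first inequality is an equality when $U$ belongs to the chain. It follows that

$$m_E(b)=\delta(U_0)+\sum_i(\mu_i+b)_+ .$$

Since $\int(\mu+b)_+\varphi''(b)\,db=\varphi(\mu)$, this proves (10).

Let $H$ act as $\lambda_s$ on $U_s\cap U_{s-1}^\perp$, and as stated on $U_0$. Put $t_s=\operatorname{tr}(\Pi_U\Pi_{U_s})$. Then $t_s\ge k_s$, with equality for $s=0$ and $s=q$. Since the $\lambda_s$ are nonincreasing, summation by parts in (11) gives

$$\delta(U)\le\delta(U_0)+\sum_s\lambda_s(t_s-t_{s-1})=\operatorname{tr}(\Pi_UH).\qquad||$$

Two ellipsoids may have unrelated chains of flats. The following theorem shows that their sizes can nevertheless be averaged without loss. It is the reason for the choice of $\varphi$.

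**Theorem 10:**

For any ellipsoids $E_1,E_2$ there is an ellipsoid $E_0\supseteq\frac14(E_1\cup E_2)$ such that

$$h_{E_0}^2\le\tfrac18\big(h_{E_1}^2+h_{E_2}^2\big)+\tfrac34h_{E_1}h_{E_2}\tag{12}$$

and $\sigma(E_0)\ge\frac12\sigma(E_1)+\frac12\sigma(E_2)$.

**Proof:**

The assertions are unchanged by a linear change of coordinates that carries the lattice and the flats along. Choose coordinates in which $E_2$ is the unit ball and $E_1=AE_2$, with $A$ positive definite. Put

$$E_0=\big(\tfrac12(I+A^{1/2})\big)^2E_2 .$$

For $x>0$, convexity of the square gives

$$\Big(\frac{1+\sqrt x}2\Big)^4=\Big(\frac12\sqrt x+\frac12\cdot\frac{1+x}2\Big)^2\le\frac x2+\frac{(1+x)^2}8 .$$

Hence

$$h_{E_0}(a)^2\le\tfrac12a\cdot Aa+\tfrac18|a+Aa|^2\le\tfrac12|a||Aa|+\tfrac18(|a|+|Aa|)^2,$$

which is (12).

Now change coordinates so that $E_0$ is the unit ball. Then $E_i=B_i^2E_0$, where

$$B_1=2A^{1/2}(I+A^{1/2})^{-1},\qquad B_2=2(I+A^{1/2})^{-1}.$$

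These matrices are positive definite and $B_1+B_2=2I$. In particular $E_i\subseteq4E_0$.

Let $V$ be a matrix with $k$ orthonormal columns, and let $G$ be positive definite with eigenvalues $g_j$. In an eigenbasis of $G$, the Cauchy–Binet formula reads

$$\det(V^{\mathsf T}GV)=\sum_{|J|=k}\det(V_J)^2\prod_{j\in J}g_j .$$

The weights $\det(V_J)^2$ sum to $1$, and those with $J\ni j$ sum to $(VV^{\mathsf T})_{jj}$. Thus $\det(V^{\mathsf T}GV)$ is at most the product of the $k$ largest eigenvalues, and Jensen's inequality gives

$$\operatorname{tr}(V^{\mathsf T}(\log G)V)\le\log\det(V^{\mathsf T}GV),\qquad\det(V^{\mathsf T}GV)^4\le\det(V^{\mathsf T}G^4V).\tag{13}$$

Let $H$ be the operator of Lemma 9 for $E_0$. For real $t$ put $G=\exp\frac12(H+t\Pi_{U_0})$. Fix $i\in\{1,2\}$, and write the eigenvalues of $B_i^{1/2}GB_i^{1/2}$ as $e^{\kappa_1/2}\ge\dots\ge e^{\kappa_n/2}$.

Let the columns of $V$ be an orthonormal basis of a flat $U$ of dimension $k$. By (1), Lemma 9 and (13),

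$$\begin{aligned}
\delta_{E_i}(U)+td&=\delta_{E_0}(U)+td-\tfrac12\log\det(V^{\mathsf T}B_i^{-4}V)\\
&\le2\log\frac{\det(V^{\mathsf T}GV)}{\det(V^{\mathsf T}B_i^{-1}V)}\le\kappa_1+\dots+\kappa_k .
\end{aligned}$$

For the last step, orthonormalize the columns of $B_i^{-1/2}V$. The ratio then becomes the determinant of a compression of $B_i^{1/2}GB_i^{1/2}$.

Adding $bk=b\,r(U)+bd$ and maximizing over $U$ gives

$$m_{E_i}(b)+(t+b)d\le\sum_{j=1}^n(\kappa_j+b)_+ .$$

Integrate against the even function $\varphi''$ to get

$$\sigma(E_i)+\tfrac12td\le\sum_{j=1}^n\varphi(\kappa_j)=\log\det\big(I+G^{1/2}B_iG^{1/2}\big).$$

Average over $i$. Since $\log\det$ is concave and $B_1+B_2=2I$,

$$\tfrac12\sigma(E_1)+\tfrac12\sigma(E_2)\le\log\det(I+G)-\tfrac12td .$$

If $d=0$, the right side equals $\sigma(E_0)$ by (10). If $d\ge1$, it equals

$$\sum_j\varphi(\mu_j)+d\,\varphi\big(t+\delta_{E_0}(U_0)/d\big)-\tfrac12td,$$

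which tends to $\sigma(E_0)$ as $t\to\infty$. ||

**Lemma 11:**

Let $k(E)$ be the number of slopes of $E$ that are at least $\log\Gamma$.

(a) The vectors $u\in T$ with $\|u\|_E\le c/(4n)$ represent at least $2^{k(E)}$ parities.

(b) If a translate of $E$ lies in $X$, then

$$\sigma(E)\le\tfrac n2\log R+p\log2\qquad\text{and}\qquad\sigma(E)\le\tfrac12(d+k(E))\log R+\tfrac p2\log4\Gamma .$$

**Proof:**

Let $U_s=W\times\mathbb R^d$ be the member of the chain in Lemma 9 whose rank is $k=k(E)$.

(a) Give $\mathbb R^p$ the Euclidean norm $\|z\|=\min_y\|(z,y)\|_E$, and put $\Lambda=W\cap\mathbb Z^p$. By (11), every flat $U\subseteq U_s$ satisfies

$$\delta_E(U_s)-\delta_E(U)\ge(\dim U_s-\dim U)\log\Gamma .$$

So every quotient of $\Lambda$ by a primitive sublattice, if it has rank $j\ge1$, has covolume at most $\Gamma^{-j}$. By Minkowski's theorem it has a nonzero vector of length at most $\sqrt j/\Gamma$.

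Choosing shortest vectors in successive quotients yields a basis of $\Lambda$ whose Gram–Schmidt vectors have lengths at most $\sqrt p/\Gamma$. Reduce any vector of $\Lambda$ by even multiples of the basis vectors, from last to first, until its Gram–Schmidt coordinates lie in $[-1,1]$. This shows that every class of $\Lambda/2\Lambda$ has a representative $z$ with $\|z\|\le p/\Gamma\le c/(4n)$.

Each such $z$ lifts to a vector of $T$ with the same norm. Since $\Lambda$ is primitive, its $2^k$ classes remain distinct in $\mathbb Z^p/2\mathbb Z^p$.

(b) By symmetry, $E\subseteq X$. Given a flat $U$, choose $\dim U$ coordinates on which $U$ projects bijectively. The image of $U\cap\mathbb Z^n$ is an integer lattice, so its covolume is at least $1$. The image of $E\cap U$ lies in a cube of half-width $R$. By Hadamard's inequality the product of its semiaxes is at most $R^{\dim U}$. The ratio in (1) is unchanged by this projection, so

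$$\delta_E(U)\le\dim U\cdot\log R .$$

Now use $\varphi(\mu)\le\frac12\mu_++\log2$ in (10). It gives

$$\sigma(E)\le\tfrac12m_E(0)+p\log2\qquad\text{and}\qquad\sigma(E)\le\tfrac12\delta_E(U_s)+\tfrac p2\log\Gamma+p\log2 .$$

The two assertions follow. ||

## 4. RELATED WORK

The midpoint test of uniform concavity, as a justification for dropping constraints, is taken from Topkis [15, Lemma 7]. His iterates maximize $f$ over the relaxation, whereas those used here nearly maximize an auxiliary size. Dropping constraints only after definite progress is in the spirit of Eaves and Zangwill [8]. For continuous problems, Vaidya [16] combined a geometric rate with $O(n)$ stored cuts.

When $p=0$, the size is half the logarithm of the volume, up to an additive constant. The algorithm is then a variant of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [14], and Lemma 3 plays the role of their volume inequality.

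The parity argument is familiar from the theorem of Doignon [7], Bell [6] and Scarf [12]. The Helly number of $T$ is $2^p(d+1)$; see [2]. For $d\ge p$, the number of cuts stored here is thus within a factor $O(\log2n)$ of the number of inequalities that may be needed just to certify infeasibility. Lattice filtrations [9,13] were used in integer programming by Reis and Rothvoss [11]. I have not found the size (2) or Theorem 10 in earlier work.

The oracle complexity of mixed-integer convex optimization has been studied by Oertel [10], Basu and Oertel [5], Basu [3], and Basu, Jiang, Kerger and Molinaro [4]. Their general upper bound uses centerpoints, at which a cut removes at least a fraction $1/(2^p(d+1))$ of the mixed-integer volume. Oertel conjectured that this fraction can be raised to $1/(2^pe)$, which would give $O(2^p(p+d)\log(R/\rho))$ calls. Estimate (8) proves that bound without using or deciding the conjecture, and (9) improves on it for large $R$.

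Two questions are left open. When $d<p$ and $d\log(R/\rho)+\log R<p\log2p$, the upper and lower bounds of Theorem 1 may still differ by a factor of order $p/(d+1)$. Also, steps 1 and 2 optimize over ellipsoids with mixed-integer centers, and I give no efficient procedure for carrying them out.
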